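\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\ra}{\rightarrow}
\newcommand{\type}{\mathit{Type}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\opv}[1]{\langle #1\rangle}
\newcommand{\err}{\mathit{err}}
\newcommand{\pf}{\mathit{pf}}
\renewcommand{\vec}[1]{\overline{#1}}

\begin{document}
\title{Redundancy without Rigidity:\\
Substitution Inversion in Layered LF Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Applying a constant in the Logical Framework (LF) creates one typing
premise for each argument. Some of these premises follow from the
well-formedness of the result type. Snow, Baelde and Nadathur proved
this for variables that occur \emph{rigidly} in that type, applied only
to distinct bound variables. We extend their theorem to a decidable
condition called \emph{persistence}, for contexts whose type families
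are arranged in layers. Persistence includes rigidity in every context.
Where the layering permits, it also covers variables of any order that
are applied to compound terms, abstractions or other quantified
variables, even if the result type does not determine their
instantiation. When layered enlargements of the context are allowed,
persistence characterizes redundancy exactly for \emph{tame} types:
roughly, those in which every non-pattern argument is permitted by the
layering and is a projection or has a head that fixes its type. Without
tameness, but for signatures with simply typed indices, we show that
redundancy is decidable up to order four and undecidable at order five.
\end{abstract}

\section{Introduction}

The Logical Framework (LF) \cite{hhp} represents inference rules by
constants with dependent types. Proof search then consists of matching
a goal with the target of such a type and establishing a typing premise
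for each quantified variable. Many of these premises only recheck parts
of a goal that is already known to be well-formed. Their cost becomes
explicit when LF specifications are executed by translation to a logic
programming language \cite{fm,ppdp}.

Snow, Baelde and Nadathur \cite{sbn} remove such premises by means of a
substitution inversion theorem: if a variable occurs rigidly in an
expression, then a typing of an instance of the expression yields a
typing of the term substituted for the variable. Southern and Nadathur
\cite{sn13,sn14} extend the criterion by following occurrences through
the types of other variables. Both criteria need an occurrence at which
the variable is applied to distinct bound variables. They learn nothing
from an application $p\,r$ of one quantified variable to another,
although this is how LF expresses object-level substitution.

We show that such occurrences often suffice. The hypothesis on the
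context is a form of subordination, which we call a layering; it keeps
the arguments in question out of the types that need checking. Our
results are as follows.
\begin{itemize}
\item Inversion holds for every \emph{persistent} variable, at all
orders (Theorem~\ref{thm:inv}). Every context has a trivial layering,
which gives back the theorem of \cite{sbn}.
\item Persistence is decidable. For \emph{tame} types, a variable that
is not persistent has an ill-typed instantiation that goes undetected
in some layered enlargement of the context (Theorem~\ref{thm:exact}).
\item For signatures with simply typed indices and arbitrary
occurrences, redundancy over layered enlargements is decidable up to
order four and undecidable at order five (Theorem~\ref{thm:order}).
Hence no decidable criterion is exact for all types.
\end{itemize}

Section~\ref{sec:lf} presents LF and layerings, and
Section~\ref{sec:trans} states the redundancy problem.
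Section~\ref{sec:red} proves the inversion theorem, applies it to proof
search and discusses earlier work. Section~\ref{sec:dec} treats
exactness and decidability, and Section~\ref{sec:concl} lists what
remains open.

\section{Canonical LF and layered contexts}
\label{sec:lf}

We use canonical LF \cite{hl}. \emph{Base types} $P,Q$ have the form
$a\,\vec M$, where $a$ is a type family and $\vec M$ are its
\emph{indices}. Types have the form $\Pi\vec w{:}\vec A.P$, kinds the
form $\Pi\vec w{:}\vec A.\type$, and objects the form
$\lambda\vec y.\,h\,\vec M$, with \emph{head} $h$. Contexts declare
both families and object variables. The \emph{arity} of a type is the
simple type obtained by replacing every base type by $o$. All
expressions are assumed to respect arities and to be $\beta$-normal and
$\eta$-long, but they need not be well-typed in LF. Substitution and
application include normalization, and a variable used as an argument
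stands for its $\eta$-expansion.

The typing rules for objects are backchaining and abstraction:
\[
\frac{(h:\Pi\vec w{:}\vec A.P)\in\Gamma\qquad
      \Gamma\vdash M_j:A_j[\vec M/\vec w]\ \text{ for all }j}
     {\Gamma\vdash h\,\vec M:P[\vec M/\vec w]}
\qquad
\frac{\Gamma,y:A\vdash M:B}{\Gamma\vdash\lambda y.M:\Pi y{:}A.B}
\]
We say that $h\,\vec M$ \emph{synthesizes} $P[\vec M/\vec w]$ whether
or not its arguments are well-typed. A base type is well-formed if its
indices have the types prescribed by the kind of its family, and
$\Pi y{:}A.B$ is well-formed if $A$ is and $B$ is under $y:A$.

As usual for canonical LF, these rules do not check the context or the
type to the right of the colon, so we state well-formedness assumptions
explicitly. Derivability is invariant under renaming and depends only
on the declarations of the variables that occur in the subject. We use
two further standard facts. Substituting well-typed objects preserves
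derivability \cite{hl}. An $\eta$-expanded variable can only have its
declared type, as an induction on its arity shows.

\begin{definition}
Assign a \emph{level} $0$, $1$ or $2$ to each family. The level of a
type, and of a variable of that type, is the level of its target
family. A type is \emph{layered} if in each of its subexpressions
$\Pi y{:}A.B$ the level of $A$ is at most that of $B$. A context is
\emph{layered} if all types in it, including those inside kinds, are
layered, and families of level at most $1$ take only indices of
level~$0$.
\end{definition}

Assigning level $0$ to every family makes any context layered. A more
useful assignment for an encoding of a typed logic gives levels $0$,
$1$ and $2$, respectively, to
\[
tp:\type,\qquad tm:tp\ra\type,\qquad \pf:tm\ bool\ra\type .
\]

\begin{lemma}\label{lem:level}
In a layered context, an object that has a layered type of level $\ell$
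contains only variables of level at most $\ell$. Hence the indices in a
well-formed layered type of level at most $1$ contain only variables of
level $0$.
\end{lemma}

\begin{proof}
By induction on the object. Its head has level $\ell$. Its abstracted
variables and the arguments of its head have layered types of level at
most $\ell$. \qed
\end{proof}

\section{Typing premises in the translation to predicate logic}
\label{sec:trans}

The translation of \cite{sbn,ppdp} encodes objects as terms that are
simply typed at their arities. It turns the backchaining rule for each
constant into a clause with one $hastype$ goal per premise. Consider
the rule for replacing equals by equals:
\begin{align*}
sub:{}&\Pi t{:}tp.\ \Pi l{:}tm\ t.\ \Pi r{:}tm\ t.\
        \Pi p{:}(tm\ t\ra tm\ bool).\\
      &\quad \pf\,(eq\ t\ l\ r)\ra\pf\,(p\ l)\ra\pf\,(p\ r).
\end{align*}
Its clause contains the goal
\[
\forall y.\ hastype\ y\ (tm\ t)\supset hastype\ (p\ y)\ (tm\ bool),
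\]
which traverses the whole formula being rewritten. The variable $p$ has
no rigid occurrence anywhere in this declaration. Nor is its value
determined by $r$ and the target: $\lambda y.\,eq\ t\ y\ y$ and
$\lambda y.\,eq\ t\ r\ y$ give the same instance. We shall see that the
goal is nevertheless unnecessary once $r$ has been checked.

To state the general problem, let $\Gamma,\Gamma_0$ be well-formed and
layered, where $\Gamma_0=x_1:B_1,\ldots,x_n:B_n$, and let $A$ be a
well-formed base type in this context. Throughout,
$\theta=[\vec N/\vec x]$, and the \emph{premise for $x_j$} is
$N_j:B_j\theta$. Fix a variable $x=x_i$ and a set
$S=\{x_{j_1},\ldots,x_{j_k}\}$ of other variables, called
\emph{trusted}, whose premises may be assumed. Put
$A_S=B_{j_1}\ra\cdots\ra B_{j_k}\ra A$, so that $A_S\theta$ is
well-formed exactly when the instantiated target and trusted types are.
An \emph{enlargement} of $\Gamma$ is a well-formed layered context that
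adds to $\Gamma$ object variables and level $1$ families of kind
$\type$.

\begin{definition}\label{def:red}
The premise for $x$ is \emph{redundant} if it holds for every
enlargement $\Gamma'$ of $\Gamma$ and every $\theta$ over $\Gamma'$
such that $A_S\theta$ is well-formed and the trusted premises hold.
\end{definition}

\section{Redundancy beyond rigid occurrences}
\label{sec:red}

Keep $\Gamma$, $\Gamma_0$, $x=x_i$ and $S$ as above, and consider a
derivable assertion $\Gamma,\Gamma_0,\Delta\vdash E:T$. Here $E$ is an
object, or $E$ is a type and $T=\type$. Choose a decomposition
\[
B_i=\Pi\vec u{:}\vec C.\,\tau
\]
in which $\tau$ is either a base type or is built by $\ra$ from base
types of level $1$. The first choice is always available. The
definitions below are relative to the decomposition. They restrict the
arguments corresponding to $\vec u$ to distinct bound variables, and
analyze those corresponding to $\tau$.

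The \emph{operands} in $E$ are the arguments of $x$ after the first
$|\vec u|$, the arguments of the other $x_j$, and the arguments of
active variables. A variable is \emph{active} if it is abstracted at
the top of an operand. All other variables apart from $\vec x$ are
\emph{passive}; these include the variables of $\Gamma$ and $\Delta$.
An operand is \emph{firm} if its head is passive, or if its head is
trusted and all arguments of that head are firm. A term is a
\emph{projection} if its head is one of its own abstracted variables.

An error in the term substituted for $x$ can be lost in two ways: an
operand may discard it, or two errors may meet and cancel. We track
both possibilities in $\two=\{0<1\}$, where $0$ means that an error is
certain to remain. For $\sigma=\sigma_1\ra\cdots\ra\sigma_m\ra P$,
define finite, pointwise ordered sets of monotone functions by
\[
D^+_\sigma=[D^-_{\sigma_1}\times\cdots\times D^-_{\sigma_m}\ra\two],
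\qquad
D^-_\sigma=[\two\times D^+_{\sigma_1}\times\cdots\times
            D^+_{\sigma_m}\ra\two].
\]
These depend only on the arity of $\sigma$, and we write $1$ for their
greatest elements. The arguments of an element of $D^-_\sigma$ are
numbered from $0$. Argument $0$ records whether an operand is being
used at its proper target type. Given $\eta$, which assigns an element
of $D^+_\tau$ to $x$ and elements of $D^+$ to the active variables in
scope, Figure~\ref{fig:val} defines values in $\two$ for expressions
and in $D^-$ for operands. They are monotone in $\eta$. A subexpression
is \emph{visited} if a clause of the figure is applied to it in
computing $\val E_\eta$.

\begin{figure}
\begin{align*}
\val{\lambda y.M}_\eta&=\val M_\eta\\
\val{\Pi y{:}A.B}_\eta&=\val A_\eta\wedge\val B_\eta\\
\val{h\,\vec M}_\eta&=\textstyle\bigwedge_j\val{M_j}_\eta
   \quad\text{if $h$ is passive or a family}\\
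\val{v\,\vec s}_\eta&=\eta(v)(\opv{\vec s}_\eta)
   \quad\text{if $v$ is active}\\
\val{x_j\,\vec s}_\eta&=1\quad\text{if }j\neq i\\
\val{x\,\vec y\,\vec s}_\eta&=
 \begin{cases}
 \eta(x)(\opv{\vec s}_\eta)&
   \text{if $\vec y$ are distinct passive variables not in $\Gamma$}\\
 1&\text{otherwise}
 \end{cases}\\
\opv{\lambda\vec v.R}_\eta(b,\vec d)&=
 \begin{cases}
 b\wedge\val R_{\eta[\vec d/\vec v]}&\text{if the operand is firm}\\
 \val R_{\eta[\vec d/\vec v]}&\text{if it is a projection}\\
 1&\text{otherwise}
 \end{cases}
\end{align*}
\caption{Values of expressions and operands. Here $|\vec y|=|\vec u|$
and $R$ has arity $o$.}
\label{fig:val}
\end{figure}

The relevant values for $x$ describe routes from the root of a term to
an error. Let $Z$ be a list of variables whose types are built by $\ra$
from base types. A \emph{path over $Z$} is either empty, written
$\epsilon$, or a \emph{step} $(z,j,\vec z')$ followed by a path $\pi'$
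over $Z,\vec z'$. Here $z:\tau_1\ra\cdots\ra\tau_k\ra P$ is in $Z$ and
$0\le j\le k$. If $j>0$, then $\vec z'$ are fresh variables for the
arguments of $\tau_j$. If $j=0$, then $\vec z'$ and $\pi'$ are empty,
and we write the step as $(z,0)$. For a valuation $\nu$ of $Z$ in
$D^-$, define $\pi^\nu:\two\ra\two$ by
\[
\epsilon^\nu(b)=b,\qquad
((z,j,\vec z')\pi')^\nu(b)=\nu(z)(1,\ldots,1,d,1,\ldots,1),
\]
where $d$ is in position $j$ and
$d(\vec e)=(\pi')^{\nu[\vec e/\vec z']}(b)$. For $j=0$ this means
$d=b$. A \emph{path of $\tau$} is a path over variables $\vec z$ for
the arguments of $\tau$. It determines $d_\pi\in D^+_\tau$ by
$d_\pi(\vec e)=\pi^{[\vec e/\vec z]}(0)$.

\begin{definition}
The variable $x$ is \emph{persistent} in $E$ if
$\val E_{[d_\pi/x]}=0$ for every path $\pi$ of $\tau$.
\end{definition}

\begin{theorem}\label{thm:inv}
Let $\Gamma,\Gamma_0$ be well-formed and layered, and let $\vec N$ be
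objects over $\Gamma$ with the arities of $\vec B$. Suppose that $x_i$
is persistent in $E$ and that the following are derivable:
\begin{itemize}
\item $\Gamma,\Gamma_0,\Delta\vdash E:T$;
\item $\Gamma,\Delta\theta\vdash E\theta:T\theta$;
\item $\Gamma\vdash N_j:B_j\theta$ for every trusted $x_j$.
\end{itemize}
Then $\Gamma\vdash N_i:B_i\theta$ is derivable.
\end{theorem}

Call an occurrence $x\,\vec y\,\vec s$ \emph{exposed} if $\vec y$ are
distinct passive variables not in $\Gamma$ and every head above it is
passive or a family. If $\tau$ is a base type, its only path is
$\epsilon$, and $x$ is persistent exactly when it has an exposed
occurrence. Rigid occurrences are exposed, so the trivial layering and
$S=\emptyset$ give Theorems~1 and~2 of \cite{sbn}. In this case
$B_i\theta$ is also well-formed whenever $\Delta\theta$ and $T\theta$
are. Its components are, up to renaming, the instantiated types of
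$\vec y$ and the type expected at the occurrence.

The proof relates terms to values. Let $[J]\in\two$ be $1$ exactly when
the assertion $J$ is derivable. Let $\bowtie$ be $\le$ or $\ge$; the
second reading is needed in Section~\ref{sec:dec}. In a context $\Xi$,
define relations at the type $\vec\sigma\ra P$ by induction on its
arity, with $\Xi'$ ranging over contexts that contain $\Xi$.
\begin{itemize}
\item $M\bowtie^+d$ holds if $\vec s\bowtie^-\vec e$ in $\Xi'$ implies
$[\Xi'\vdash M\,\vec s:P]\bowtie d(\vec e)$.
\item $s\bowtie^-e$ holds if both of the following do.
\begin{enumerate}
\item[(i)] $\vec M\bowtie^+\vec d$ in $\Xi'$ implies
$[\Xi'\vdash s\,\vec M:P]\bowtie e(1,\vec d)$.
\item[(ii)] For $\le$: if $e(0,\vec 1)=0$, then $s\,\vec M$ synthesizes
$P$ for all $\vec M$ over any $\Xi'$. For $\ge$: if $e(0,\vec 1)=1$,
then $s$ is a projection.
\end{enumerate}
\end{itemize}
For $\ge$ we admit only well-formed contexts and types. The relations
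are preserved by renaming and by adding declarations, and $M\le^+1$
always holds. We extend them pointwise to substitutions.

\begin{lemma}\label{lem:path}
If $\Gamma\vdash N_i:B_i\theta$ is not derivable, there is a path $\pi$
of $\tau$ such that $N_i\,\vec u\le^+d_\pi$ at type $\tau\theta$ in
$\Gamma,\vec u:\vec C\theta$.
\end{lemma}

\begin{proof}
If $\tau$ is a base type, take $\pi=\epsilon$. Otherwise $B_i$ has
level $1$. Let $Z$ range over lists of variables whose types are
components of $\tau\theta$. Call a type \emph{plain} if it is layered
and of level at most $1$, and its indices contain neither variables of
$Z$ nor its own $\Pi$-bound variables of level $1$. By
Lemma~\ref{lem:level}, $B_i$ and the types of level at most $1$ in
$\Gamma$ are plain. So is $B_i\theta$, since substitution creates no
occurrences of bound variables that were absent. It therefore suffices
to prove the following claim and apply it to the body of $N_i$.

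\emph{Let $\Xi,Z$ be layered, with all its types of level at most $1$
plain. Let $Q$ be plain and suppose that $\Xi,Z\vdash R:Q$ is not
derivable. Then there is a path $\pi$ over $Z$ such that
$[\Xi'\vdash R\rho:Q]\le\pi^\nu(0)$ whenever $\rho$ is a substitution
for $Z$ and $\rho\le^-\nu$ in $\Xi'\supseteq\Xi$.}

We use induction on $R$. Suppose first that $R=z\,\vec M$, with
$z:\vec\tau\ra P$ in $Z$. If $P\neq Q$, take $\pi=(z,0)$. When
$\pi^\nu(0)=0$, condition (ii) says that $R\rho$ synthesizes $P$, so it
does not have type $Q$. If $P=Q$, some $M_j=\lambda\vec z'.R'$ fails to
have type $\tau_j$. The induction hypothesis for $R'$ gives a path
$\pi'$ over $Z,\vec z'$ such that
\[
M_j\rho\ \le^+\ \bigl(\vec e\mapsto(\pi')^{\nu[\vec e/\vec z']}(0)\bigr).
\]
The other arguments are related to $1$. Condition (i) now gives the
claim for $\pi=(z,j,\vec z')\pi'$.

Suppose next that $R=h\,\vec M$, with $h:\Pi\vec w{:}\vec A.P$ in
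$\Xi$. If $h$ and $Q$ have different levels, no $R\rho$ has type $Q$,
and we take $\pi=\epsilon$. Otherwise the type of $h$ is plain, so only
those $w_l$ of level $0$ occur in $\vec A$ and $P$. By
Lemma~\ref{lem:level}, a well-typed argument for such a $w_l$ contains
no variable of $Z$. Thus, if all the arguments are well-typed, every
$R\rho$ synthesizes the same type as $R$. This type is not $Q$, and
again we take $\pi=\epsilon$.

In the remaining case, let $M_j=\lambda\vec y.R'$ be the first
ill-typed argument. By the same observation,
$A_j[\vec M\rho/\vec w]=A_j[\vec M/\vec w]$, and this is a plain type
$\Pi\vec y{:}\vec A'.Q'$. A derivation of $\Xi'\vdash R\rho:Q$ contains
one of $\Xi',\vec y:\vec A'\vdash R'\rho:Q'$. We take the path given by
the induction hypothesis for $R'$, with $\vec y:\vec A'$ added to
$\Xi$. \qed
\end{proof}

\begin{lemma}\label{lem:firm}
Suppose that the trusted premises hold. Let $\lambda\vec v.R$ be a firm
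operand, where $R$ has type $P$ in the derivation for $E$. Let $\rho$
be any substitution for the active variables in scope at $R$. If the
types of the passive variables are instantiated by $\theta\rho$, then
$R\theta\rho$ synthesizes $P\theta\rho$.
\end{lemma}

\begin{proof}
By induction on $R$. If the head is passive, synthesis commutes with
substitution. Otherwise $R=x_j\,\vec s$, where $x_j$ is trusted and
$B_j=\Pi\vec w{:}\vec A.P'$. Then $N_j=\lambda\vec w.\,g\,\vec M$,
where $g\,\vec M$ synthesizes $P'\theta$. Put
$\varphi=[\vec s\theta\rho/\vec w]$, so that
$R\theta\rho=(g\,\vec M)\varphi$ and $P\theta\rho=P'\theta\varphi$. If
$g$ is in $\Gamma$, we are done. If $g=w_l$, write
$A_l=\Pi\vec v'{:}\vec A'.P''$, so that
$P'\theta=P''\theta[\vec M/\vec v']$. Apply the induction hypothesis to
the firm operand $s_l$, extending $\rho$ by $[\vec M\varphi/\vec v']$.
It shows that $R\theta\rho$ synthesizes
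$P''\theta\varphi[\vec M\varphi/\vec v']=P'\theta\varphi$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:inv}]
Suppose that the conclusion fails. Take $\pi$ from
Lemma~\ref{lem:path}, and consider valuations $\eta$ with
$\eta(x)=d_\pi$. Let $F$ be a subexpression visited by $\val{\cdot}$,
classified by $U$ in the derivation for $E$. The types of the active
variables in scope at $F$ are components of types
$\tau[\vec y/\vec u]$ with $\vec y$ passive, so they contain no active
variables. Let $\rho$ be a substitution for these variables. Let $\Xi$
contain $\Gamma$ and the other passive variables in scope, with their
types instantiated by $\theta\rho$. We show by induction on $F$ that
\begin{equation}\label{eq:fund}
\rho\le^+\eta\text{ in }\Xi\quad\text{implies}\quad
[\Xi\vdash F\theta\rho:U\theta\rho]\le\val F_\eta .
\end{equation}
There is nothing to prove for the clauses that return $1$. For
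abstractions, $\Pi$-types, and applications of a passive variable or a
family, (\ref{eq:fund}) follows by inverting the last typing rule.

In the other two cases, $F$ has operands $\vec s$, and each
$s=\lambda\vec v.R$ among them satisfies
$s\theta\rho\le^-\opv s_\eta$. This is trivial if $s$ is neither firm
nor a projection. Otherwise (i) is the induction hypothesis for $R$,
with $\rho$ and $\eta$ extended to $\vec v$. Condition (ii) is
Lemma~\ref{lem:firm} if $s$ is firm. It is vacuous if $s$ is a
projection, because then $\opv s_\eta(0,\vec 1)=1$.

If $F=v\,\vec s$ with $v$ active, (\ref{eq:fund}) now follows from
$\rho(v)\le^+\eta(v)$. If $F=x\,\vec y\,\vec s$, the derivation for $E$
forces the declared types of $\vec y$ to be $\vec C[\vec y/\vec u]$.
Since $\vec y$ are distinct and not in $\Gamma$, the context $\Xi$
contains a renaming of $\Gamma,\vec u:\vec C\theta$. Hence
$N_i\,\vec y\le^+d_\pi$ in $\Xi$, which gives (\ref{eq:fund}).

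For $F=E$ we obtain
$[\Gamma,\Delta\theta\vdash E\theta:T\theta]\le\val E_{[d_\pi/x]}=0$,
a contradiction. \qed
\end{proof}

\begin{remark}
Let $\iota$ have level $1$, and let $f:\iota\ra\iota$ and
$x:(\iota\ra\iota)\ra\iota$. Then $x$ is persistent in
$x\,(\lambda v.f\,(f\,v))$. It is also persistent in
$x\,(\lambda v.f\,(x\,(\lambda v'.f\,v')))$, where the outer operand
discards $v$ and the argument depends on an occurrence that is not
exposed. It is not persistent in $x\,(\lambda v.v)$, as the path
$(z,0)$ shows. Indeed, given another base type $\iota'$ with $c:\iota'$
and $k:\iota'\ra\iota$, the ill-typed term $\lambda z.\,k\,(z\,c)$
yields the well-typed instance $k\,c$. Nothing is discarded here, but
two errors cancel.
\end{remark}

\subsection{Application to proof search}

When the operands have base types, persistence can be read directly
from the expression.

\begin{corollary}\label{cor:second}
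Let $\tau=P_1\ra\cdots\ra P_m\ra P$, with $m\ge1$ and all these base
types of level $1$. Then $x$ is persistent if and only if, for each
$l\le m$, some exposed occurrence of $x$ has a firm $l$-th operand.
\end{corollary}

\begin{proof}
The value of $E$ is the meet of the values of the exposed occurrences.
The paths are $\epsilon$ and the $(z_l,0)$. The first gives every
exposed occurrence the value $0$. The path $(z_l,0)$ gives
$x\,\vec y\,\vec s$ the value $\opv{s_l}_\eta(0)$, which is $0$ exactly
when $s_l$ is firm. \qed
\end{proof}

In particular, $p$ is persistent in $\pf\,(p\ r)$ when $r$ is trusted.
Trust is needed: instantiating $p$, $r$ and $t$ by $\lambda y.y$,
$true$ and $nat$ gives a well-formed target and an ill-typed $p$. The
counterexample to non-pattern arguments in \cite{sbn} uses
$x:nat\ra num\ z$. It is excluded because $num$ is indexed by $nat$, so
the two cannot both have level $1$.

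\begin{corollary}
Let $\Gamma$ be well-formed and layered. For each declaration
$h:\Pi\vec x{:}\vec B.A$ in $\Gamma$, with $A$ a base type, delete from
the backchaining rule the premise for every $x_i$ that is persistent in
$A$ when $x_1,\ldots,x_{i-1}$ are trusted. For every well-formed
layered type $G$, the pruned rules derive $\Gamma\vdash M:G$ if and
only if the original rules do.
\end{corollary}

\begin{proof}
An original derivation can simply be pruned. For the converse, use
induction on the pruned derivation, keeping the context and the goal
well-formed and layered. At a backchaining step, establish the premises
from left to right. The earlier ones make $B_i\theta$ well-formed, and
this type is layered. A retained premise thus follows from the
induction hypothesis, and a deleted one from Theorem~\ref{thm:inv}.
\qed
\end{proof}

This removes the premise for $p$ from the rule for $sub$.

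\subsection{Related work}

The inversion property and its use for pruning are due to Snow, Baelde
and Nadathur \cite{sbn,ppdp}. The strictness of Southern and Nadathur
\cite{sn13,sn14} applies the rigid case repeatedly, to the types of
variables already found to be strict; Theorem~\ref{thm:inv} can be
iterated in the same way. Related notions of strictness serve to prove
definitions injective \cite{ps} and to reconstruct omitted subterms
\cite{reed}. All these criteria rest on Miller's pattern condition
\cite{miller}, under which an instance determines the substituted term.
Persistence does not require the term to be determined.

Layerings are coarse subordination relations, a notion introduced by
Virga \cite{virga} and used to transport typing judgments between
contexts \cite{hl,jn}. Two-point models related to terms by a logical
relation are familiar from strictness analysis \cite{bha}. The
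shortening of paths in the next section follows the idea behind
Padovani's transferring terms \cite{padovani} and the decidability of
unary PCF \cite{loader98,schauss}. Our undecidability proof first
constrains the shape of a term and then tests it on encoded finite
values, a plan also found in Loader's work on $\beta$-matching
\cite{loader03}.

\section{Deciding redundancy}
\label{sec:dec}

Persistence quantifies over all paths, of which there are infinitely
many from order three onward. We first show that finitely many suffice
and identify types for which the criterion is exact. We then consider
types outside this class.

\subsection{Tame types}

Call $E$ \emph{tame} if neither of the cases marked ``otherwise'' in
Figure~\ref{fig:val} is used in computing its value. That is, every
visited occurrence of $x$ has distinct passive variables not in
$\Gamma$ in the places of $\vec u$, and every visited operand is firm
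or a projection. There is no bound on order, and $x$ may occur inside
its own arguments. All three expressions in the remark of
Section~\ref{sec:red} are tame.

\begin{theorem}\label{thm:exact}
Persistence is decidable. In the setting of Definition~\ref{def:red},
if $A_S$ is tame, then the premise for $x$ is redundant if and only if
$x$ is persistent in $A_S$.
\end{theorem}

Decidability rests on a bound on paths. Call $\pi$ and $\pi'$
\emph{equivalent} if $\pi^\nu=(\pi')^\nu$ for all $\nu$, and call a
path \emph{open} if it has no step $(z,0)$.

\begin{lemma}\label{lem:short}
There is a computable number $L(\tau)$ such that every path of $\tau$
is equivalent to one of length at most $L(\tau)$, which is open if the
given path is.
\end{lemma}

\begin{proof}
Each $\pi^\nu$ is the identity or a constant. A composite of such maps
equals its leftmost constant factor, and is the identity if there is
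none. If $\alpha$ is an initial segment of $\pi$, monotonicity gives
$\alpha^\nu(0)\le\pi^\nu(b)\le\alpha^\nu(1)$. Hence
\begin{equation}\label{eq:prefix}
\pi^\nu=\alpha^\nu\quad\text{whenever $\alpha^\nu$ is constant.}
\end{equation}

Color the $m$ steps of a path $\pi$ so that a step whose variable was
introduced by an earlier step has the color of that step. Let $\pi_k$
consist of those steps, up to the $k$-th, that have the color of the
$k$-th. This is a path over the same variables as $\pi$. We claim that
\begin{equation}\label{eq:factor}
\pi^\nu=\pi_1^\nu\circ\cdots\circ\pi_m^\nu .
\end{equation}
We use induction on $m$, for all variable lists, colorings and
valuations. The case $m=0$ is trivial. Let $\pi=(z,j,\vec z')\pi'$,
call the color of the first step red, and fix $b\in\two$. Let $k$ be
the first non-red position for which $\pi_k^\nu$ is constant, and let
$c$ be that constant. If there is no such position, let $k=m$ and
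$c=b$. Let $\alpha$ consist of the red steps up to position $k$. The
red $\pi_l$ with $l\le k$ are the nonempty initial segments of
$\alpha$. By (\ref{eq:prefix}), the right side of (\ref{eq:factor})
therefore maps $b$ to $\alpha^\nu(c)$.

Now extend $\nu$ to $\nu'$ by arbitrary values for $\vec z'$. No
non-red step uses $\vec z'$, so the same calculation applies to $\pi'$
and $\nu'$, with the same position and the same $c$. With the induction
hypothesis, it gives $(\pi')^{\nu'}(b)=(\alpha')^{\nu'}(c)$, where
$\alpha'$ is $\alpha$ without its first step. Thus
$\pi^\nu(b)=\alpha^\nu(c)$, proving (\ref{eq:factor}).

We prove the lemma by induction on $\tau$. Let $\pi$ be a nonempty path
of $\tau$, over $\vec z$. Give a new color to every step whose variable
is in $\vec z$. Each $\pi_k$ is then either $(z,0)$, or a step
$(z,j,\vec z')$ followed by a path of the $j$-th argument type
$\tau_{z,j}$ of $z$. Shorten the latter paths by the induction
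hypothesis. Let $V$ be the number of valuations of $\vec z$. In
(\ref{eq:factor}), retain the last factor and, for each valuation, the
first factor that is constant there, if any. The composite is
unchanged. All retained paths except possibly the last are open, so
they can be concatenated, and concatenation denotes composition. We may
take $L(\tau)=(V+1)(1+\max_{z,j}L(\tau_{z,j}))$, where an empty maximum
is $0$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:exact}]
Values are computable, so Lemma~\ref{lem:short} makes persistence
decidable. Persistence implies redundancy by Theorem~\ref{thm:inv}. For
the converse, suppose that $A_S$ is tame and
$\val{A_S}_{[d_\pi/x]}=1$. We turn $\pi$ into a counterexample.

Enlarge $\Gamma$ by a level $1$ family $\err:\type$, by a variable
$c_a:\Pi\vec w.\,a\,\vec w$ for every family $a$, and by a variable
$k_{a,a'}:\Pi\vec w.\Pi\vec w'.\,a\,\vec w\ra a'\,\vec w'$ for all
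families $a,a'$ of level $1$. The types of $\vec w$ and $\vec w'$ come
from the kinds, and the resulting context $\Gamma'$ is layered. Write
$c_P$ and $k_{P,Q}$ for these variables applied to the indices of $P$
and $Q$. For $B=\Pi\vec w{:}\vec A.P$, put $c_B=\lambda\vec w.c_P$.
This has type $B$ whenever $B$ is well-formed.

Define $\theta$ from left to right, with $N_j=c_{B_j\theta}$ for
$j\neq i$. The premises before the $i$-th hold, so $B_i\theta$ is
well-formed. Put $N_i=\lambda\vec u.\lambda\vec z.W^Q_\pi$, where $Q$
is the target of $\tau\theta$ and, for $z:\tau_1\ra\cdots\ra\tau_m\ra P$,
\begin{align*}
W^Q_\epsilon&=c_\err,\\
W^Q_{(z,0)}&=k_{\err,Q}\,\bigl(z\ (\lambda\vec w_1.c_\err)\cdots
                                  (\lambda\vec w_m.c_\err)\bigr),\\
W^Q_{(z,j,\vec z')\pi'}&=k_{P,Q}\,\bigl(z\ c_{\tau_1}\cdots
      (\lambda\vec z'.W^{P_j}_{\pi'})\cdots c_{\tau_m}\bigr).
\end{align*}
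In the last line the abstraction is the $j$-th argument, and $P_j$ is
the target of $\tau_j$. No base type of $\tau\theta$ is $\err$, so
there is a type clash at the end of the path. The premise for $x$
therefore fails.

If $\rho\ge^-\nu$ in $\Xi$, then
$[\Xi\vdash W^Q_\pi\rho:Q]\ge\pi^\nu(0)$, by induction on $\pi$. This
is trivial for $\epsilon$. For $(z,0)$, if the right side is $1$, then
$\rho(z)$ is a projection by (ii), and the instance is the well-typed
term $k_{\err,Q}\,c_\err$. For any other first step, use (i), the
induction hypothesis, and $c_{\tau_l}\ge^+1$. Consequently
$N_i\,\vec u\ge^+d_\pi$ in $\Gamma',\vec u:\vec C\theta$.

We now prove (\ref{eq:fund}) for $E=A_S$ over $\Gamma'$, with $\ge$ in
place of $\le$, assuming that $\Xi$ and $U\theta\rho$ are well-formed.
Suppose that $\val F_\eta=1$.
\begin{itemize}
\item For an abstraction or a $\Pi$-type, apply the induction
hypothesis. The added declaration is well-formed by the assumption on
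$U\theta\rho$ or by the induction hypothesis for the domain,
respectively.
\item For a passive head or a family, treat the arguments from left to
right. The typings of the earlier arguments make each expected type
well-formed.
\item For a head $x_j$ with $j\neq i$, the instance is
$c_{U\theta\rho}$, which has type $U\theta\rho$.
\item For the head $x$ or an active head, each operand satisfies
$s\theta\rho\ge^-\opv s_\eta$. By tameness it is firm or a projection,
so (i) follows from the induction hypothesis. If
$\opv s_\eta(0,\vec 1)=1$, then $s$ is not firm, so $s$ and
$s\theta\rho$ are projections; this is (ii). We conclude as in
Theorem~\ref{thm:inv}, with tameness supplying the condition on
$\vec y$.
\end{itemize}
Thus $A_S\theta$ is well-formed. For trusted $x_j$ it follows that
$B_j\theta$ is well-formed, and hence that $N_j=c_{B_j\theta}$ has this
type. The premise for $x$ is not redundant. \qed
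\end{proof}

\subsection{Arbitrary occurrences}

Call an instance of the redundancy problem \emph{simply indexed} if no
family has level $0$ and all indices have level $1$. The level $1$
families then have kind $\type$, and we call them \emph{sorts}. The
layered types of level $1$ are the simple types over the sorts. This is
the familiar arrangement of judgments over simply typed syntax. A sort
has order $1$, and
$\mathrm{ord}(\sigma\ra\sigma')=
\max(\mathrm{ord}(\sigma)+1,\mathrm{ord}(\sigma'))$.
The \emph{order} of an instance is the greatest order of a $B_j$ of
level $1$. The orders of the types in $\Gamma$ are unrestricted.

\begin{theorem}\label{thm:order}
Redundancy is decidable for simply indexed instances of order at most
four. It is undecidable for simply indexed instances of order five,
even when no variable is trusted.
\end{theorem}

For the second part we use dag automata. Such an automaton has a finite
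ranked alphabet, finitely many states, some of them accepting, and
transitions $f(q_1,\ldots,q_r)\ra q$. A run on a ground term assigns
states to its subterms in accordance with the transitions, with equal
subterms receiving the same state. The term is accepted if some run
gives it an accepting state. Anantharaman, Narendran and Rusinowitch
\cite{anr} proved that it is undecidable whether such an automaton
accepts every ground term.

\begin{proof}[decidability]
By Lemma~\ref{lem:level}, variables of level $2$ occur in no index. If
$x$ has level $2$, then $A_S$ is tame and Theorem~\ref{thm:exact}
applies. Any other $x_j$ of level $2$ can be instantiated by
$c_{B_j\theta}$, as above, and ignored. We must therefore decide
whether some $\theta$ falsifies $N_i:B_i$ while satisfying finitely
many simply typed assertions $\Lambda\vdash M\theta:\sigma$, one for
each index in $A_S$ and each remaining trusted variable. Identifying
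new sorts preserves derivations. It also preserves a failure, provided
that the two types clashing at one subterm stay distinct. So we may fix
the set of sorts, with two new ones.

\emph{A finite model.}
Interpret arities by monotone functions over the set consisting of the
sorts, pairwise incomparable, and a least element $\bot$. Introduce
constants $c_s:s$ and $p_{r,s}:r\ra s\ra s$ for all sorts $r,s$. The
value of $c_s$ is $s$. The value of $p_{r,s}$ maps $(r,s)$ to $s$ and
all other pairs to $\bot$. Call closed terms over these constants
\emph{basic}. For $\sigma=\sigma_1\ra\cdots\ra\sigma_m\ra s$, where
$\sigma_j=\vec\tau_j\ra r_j$, define the basic term
\[
g_\sigma=\lambda\vec h.\ p_{r_1,s}\,(h_1\,g_{\vec\tau_1})\,
  \bigl(\cdots(p_{r_m,s}\,(h_m\,g_{\vec\tau_m})\,c_s)\cdots\bigr),
\]
where $g_{\vec\tau}$ is the list of these terms for the types in
$\vec\tau$. Obtain $M^*$ from $M$ by replacing the free variables other
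than $\vec x$: one of simple type $\sigma$ becomes $g_\sigma$, and one
of level $2$ becomes a basic term with constant value $\bot$. For $M$
not containing $\vec x$, induction on $M$ shows that $M$ has type
$\vec\sigma\ra s$ exactly when $M^*\,g_{\vec\sigma}$ has value $s$.
Indeed, $g_\sigma$ returns its target sort precisely when each of its
arguments passes the corresponding test, and returns $\bot$ otherwise.

Now $(M\theta)^*=M^*[\vec N^*/\vec x]$, and $*$ preserves the values of
basic terms. Thus we may assume that the $N_j$ are basic, and their
values effectively determine whether $\theta$ is a counterexample.

\emph{Bounding free variables.}
Let $N_j=\lambda\vec f.R_0$ be basic and of order at most four. Every
variable bound within $R_0$ has arity $o$ and is abstracted in an
argument of some $f_l$. It therefore receives a declared sort from
$B_j$. Call these variables \emph{inner}, and give them distinct names.
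Choose one tuple $\vec t$ of basic arguments for $\vec f$ for each
tuple of values that basic arguments can take. For a subterm $R$ of
$R_0$ of arity $o$, each $R[\vec t/\vec f]$ is a first-order term over
the constants and the inner variables. The \emph{profile} of an inner
variable $y$ free in $R$ records its declared sort and, for each chosen
$\vec t$,
\begin{itemize}
\item whether $R[\vec t/\vec f]$ is $y$ itself, and
\item the sorts required by the argument places of constants $p_{r,s}$
at which $y$ occurs in $R[\vec t/\vec f]$.
\end{itemize}
The size of the model yields a computable bound $w$ on the number of
profiles.

Suppose that distinct variables $y,y'$ have the same profile in $R$.
Obtain $N_j'$ by replacing $R$ with $R[y/y']$. Since the declared sorts
agree, $N_j'$ has type $B_j$ if and only if $N_j$ does. Neither
variable is the whole of any $R[\vec t/\vec f]$. If this term contains
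$y'$ and has a value other than $\bot$ under some valuation, then the
profiles force $y$ and $y'$ to have equal values. So the replacement
does not decrease its value. By monotonicity, the value of
$N_j\,\vec t$ is at most that of $N_j'\,\vec t$ for all basic $\vec t$.

This comparison extends to arbitrary uses of $N_j$, as in Milner's
context lemma \cite{milner}. Let $\sqsubseteq$ be the logical relation
on basic terms that compares values at arity $o$. It is reflexive
because the constants are monotone. If $\vec t\sqsubseteq\vec t'$, then
$N_j\,\vec t\sqsubseteq N_j\,\vec t'\sqsubseteq N_j'\,\vec t'$, so
$N_j\sqsubseteq N_j'$. Since sorts are maximal values, all the required
assertions remain derivable. The replacement thus preserves
counterexamples.

It also decreases the sum, over all subterms, of the number of free
inner variables. Repeating it, we obtain a counterexample in which no
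subterm has more than $w$ free inner variables. By renaming from the
root downwards, we can then draw all inner variables from a fixed set
of $w+m$ names, where $m$ bounds the number of abstractions at the top
of an argument of any $f_l$. Terms over $\vec f$ and these names have
finitely many values, regarded as functions of their free variables, at
each of the finitely many relevant arities. These values can be
computed by closing under term formation. It remains to test each
resulting tuple of values for $\vec N$. \qed
\end{proof}

\begin{proof}[undecidability]
Take a dag automaton. Add a non-accepting state $q_\bot$ and
transitions $f(\vec q)\ra q_\bot$ for all $f$ and $\vec q$; this does
not change the accepted terms. Let the states be $1,\ldots,m$ and the
symbols $f_1,\ldots,f_\ell$.

\emph{Programs.}
Using distinct sorts $s_0,\ldots,s_m,\iota$, put
\begin{align*}
\kappa&=s_1\ra\cdots\ra s_m\ra s_0,\\
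\gamma_f&=\underbrace{\kappa\ra\cdots\ra\kappa}_{\text{rank of }f}
          \ra(\kappa\ra\iota)\ra\iota,\\
\sigma&=\gamma_{f_1}\ra\cdots\ra\gamma_{f_\ell}
        \ra(\kappa\ra\iota)\ra\iota .
\end{align*}
The type $\sigma$ has order five. Let $\sigma'$ be a copy of it over
disjoint sorts. A term that has both types contains no variable from
the context, since an outermost such head would need two different
target sorts. The closed terms of type $\sigma$ are exactly the
\emph{programs}
\[
\lambda g_{f_1}\ldots g_{f_\ell}.\lambda out.\
 h_1\,\vec w_1\,(\lambda v_1.\ \cdots\
 h_k\,\vec w_k\,(\lambda v_k.\ out\ v_l)\cdots),
\]
where each $h_j$ is some $g_f$ and $\vec w_j$ are among
$v_1,\ldots,v_{j-1}$. Indeed, an argument of type $\kappa$ must be an
$\eta$-expanded $v_j$, because its own abstractions provide the only
terms of sorts $s_1,\ldots,s_m$. Every program also has type $\sigma'$.

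A program builds a ground term $t$ line by line, with output $v_l$. A
run of the program assigns states to its lines in accordance with the
transitions. If $t$ is accepted, the program has an accepting run: use
the run of $t$ on the lines on which the output depends, and $q_\bot$
elsewhere. If $t$ is not accepted, its program with one line per
distinct subterm has no accepting run. Thus some term is rejected if
and only if some program has no accepting run.

Add sorts $a,b$ and constants $c_a:a$, $c_b:b$ and $and:a\ra a\ra a$.
Represent state $q$ by $\hat q=\lambda y_1\ldots y_m.y_q$. The
following terms need only respect arities. Let
$O=\lambda v.\,v\,e_1\cdots e_m$, where $e_q$ is $c_b$ if $q$ is
accepting and $c_a$ otherwise. By nested applications of its first
arguments, define $G_f$ so that
\[
G_f\,\hat q_1\cdots\hat q_r\,h=
 and\,(h\,\hat q'_1)\,(\cdots(and\,(h\,\hat q'_k)\,c_a)\cdots),
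\]
where $q'_1,\ldots,q'_k$ are the targets of the transitions from
$f(q_1,\ldots,q_r)$. For a program $N$, the term
$N\,G_{f_1}\cdots G_{f_\ell}\,O$ is built from $and$, $c_a$ and $c_b$.
It contains $c_b$ exactly when $N$ has an accepting run. Hence some
ground term is rejected if and only if some instantiation of $X$
satisfies
\begin{equation}\label{eq:tests}
X:\sigma,\qquad X:\sigma',\qquad X\,G_{f_1}\cdots G_{f_\ell}\,O:a .
\end{equation}

\emph{Making the tests well-typed.}
Let $\Gamma_0$ declare $X:\sigma$ and $k_{r,s}:r\ra s$ for all sorts
$r,s$ introduced so far. In (\ref{eq:tests}), apply $k_{r,s}$ to every
subterm that synthesizes $r$ where a different sort $s$ is expected.
The resulting assertions are derivable, and substituting $\lambda y.y$
for all the $k_{r,s}$ restores (\ref{eq:tests}). Add the derivable
assertions
\begin{gather}
k_{a,b}\,(k_{b,a}\,c_b):b,\qquad k_{b,a}\,(k_{a,b}\,c_a):a,
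  \label{eq:cycle}\\
K_{r,s}\,c_a:a,\qquad k_{a,b}\,(K_{r,s}\,(k_{b,a}\,c_b)):b
  \qquad\text{for all }r,s,\label{eq:others}
\end{gather}
where $K_{r,s}=\lambda y.\,k_{s,a}\,(k_{r,s}\,(k_{a,r}\,y))$. Let $A$
be a new level $2$ family applied to the subjects of all these
assertions, with their types as its index types. Take $x=k_{a,b}$ and
$S=\emptyset$.

If (\ref{eq:tests}) has a solution, instantiate $X$ by it and every
$k_{r,s}$ by $\lambda y.y$. Then $A\theta$ is well-formed, but
$\lambda y.y$ does not have type $a\ra b$. So the premise for $x$ is
not redundant.

Conversely, suppose that $A\theta$ is well-formed and that the premise
for $x$ fails. Write $N_{r,s}$ for the instantiation of $k_{r,s}$. A
term of arity $o\ra o$ is either $\lambda y.y$ or has a head from the
context. In the second case, all its applications synthesize types of
the same family. If $N_{b,a}$ were not the identity, the second
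assertion of (\ref{eq:cycle}) would show that $N_{b,a}\,c_b$
synthesizes $a$. In the derivation of the first assertion, we could
then replace each substituted copy of this term by a variable of type
$a$, since all the types involved are simple. This would give
$N_{a,b}:a\ra b$, contrary to assumption.

So $N_{b,a}$ is the identity. Then $N_{a,b}\,c_b:b$ and
$N_{a,b}\,c_a:a$, so $N_{a,b}$ is the identity too. In the same way,
(\ref{eq:others}) forces each $K_{r,s}\theta$ to be the identity. Its
three factors are then identities, since otherwise the outermost
non-identity factor would supply a head from the context. Thus every
$N_{r,s}$ is the identity, and the instantiation of $X$ solves
(\ref{eq:tests}). The premise for $x$ is therefore redundant if and
only if the automaton accepts every ground term. \qed
\end{proof}

\section{Conclusion and Future Work}
\label{sec:concl}

In a layered context, a typing of an instance can yield a typing of a
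substituted term without determining that term. Persistence is a
decidable sufficient condition for this at all orders, and it includes
rigidity. Relative to layered enlargements of the context, it is exact
for tame types. For arbitrary occurrences over simply typed indices,
the boundary of decidability lies between orders four and five.

Three questions remain. Our criterion still requires bound variables
for arguments that may enter the indices of the types being checked,
and we have not classified redundancy for other arguments of that kind.
The necessity proof adds constants, so further premises may be
redundant in a fixed context. Finally, the bound of
Lemma~\ref{lem:short} is large. Corollary~\ref{cor:second} avoids it
for operands of base type, but we do not know the complexity of
persistence at higher orders.

\begin{thebibliography}{99}
\bibitem{anr} S.~Anantharaman, P.~Narendran and M.~Rusinowitch. Closure
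properties and decision problems of dag automata. \emph{Information
Processing Letters} 94(5):231--240, 2005.
\bibitem{bha} G.~Burn, C.~Hankin and S.~Abramsky. Strictness analysis
for higher-order functions. \emph{Science of Computer Programming} 7,
1986.
\bibitem{fm} A.~Felty and D.~Miller. Encoding a dependent-type
$\lambda$-calculus in a logic programming language. In \emph{CADE},
1990.
\bibitem{hhp} R.~Harper, F.~Honsell and G.~Plotkin. A framework for
defining logics. \emph{Journal of the ACM} 40(1), 1993.
\bibitem{hl} R.~Harper and D.~Licata. Mechanizing metatheory in a
logical framework. \emph{Journal of Functional Programming} 17(4--5),
2007.
\bibitem{jn} C.~Johnson and G.~Nadathur. Transporting theorems about
typeability in LF across schematically defined contexts.
arXiv:2509.26362, 2025.
\bibitem{loader98} R.~Loader. Unary PCF is decidable. \emph{Theoretical
Computer Science} 206, 1998.
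\bibitem{loader03} R.~Loader. Higher order $\beta$ matching is
undecidable. \emph{Logic Journal of the IGPL} 11(1), 2003.
\bibitem{miller} D.~Miller. A logic programming language with
lambda-abstraction, function variables, and simple unification.
\emph{Journal of Logic and Computation} 1(4), 1991.
\bibitem{milner} R.~Milner. Fully abstract models of typed
$\lambda$-calculi. \emph{Theoretical Computer Science} 4, 1977.
\bibitem{padovani} V.~Padovani. Decidability of all minimal models. In
\emph{TYPES '95}, 1996. Revised version: arXiv:1210.3599.
\bibitem{ps} F.~Pfenning and C.~Sch\"urmann. Algorithms for equality
and unification in the presence of notational definitions. In
\emph{TYPES '98}, 1999.
\bibitem{reed} J.~Reed. Redundancy elimination for LF. \emph{Electronic
Notes in Theoretical Computer Science} 199, 2008.
\bibitem{schauss} M.~Schmidt-Schau\ss. Decidability of behavioural
equivalence in unary PCF. \emph{Theoretical Computer Science} 216, 1999.
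\bibitem{ppdp} Z.~Snow, D.~Baelde and G.~Nadathur. A meta-programming
approach to realizing dependently typed logic programming. In
\emph{PPDP}, 2010. arXiv:1005.4379.
\bibitem{sbn} Z.~Snow, D.~Baelde and G.~Nadathur. Redundancies in
dependently typed lambda calculi and their relevance to proof search.
arXiv:1007.0779, 2010.
\bibitem{sn13} M.~Southern and G.~Nadathur. Translating specifications
in a dependently typed lambda calculus into a predicate logic form.
arXiv:1310.8568, 2013.
\bibitem{sn14} M.~Southern and G.~Nadathur. A $\lambda$Prolog based
animation of Twelf specifications. arXiv:1407.1545, 2014.
\bibitem{virga} R.~Virga. \emph{Higher-Order Rewriting with Dependent
Types}. PhD thesis, Carnegie Mellon University, 1999.
\end{thebibliography}
\end{document}
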